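# CONFORMAL WELDING OF POLYA TREES AND DUBINS–FREEDMAN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Glue two discs along their boundaries by a Dubins–Freedman random distribution function. Suppose that the base measure is the law of a point $(X,Y)$ of the open unit square and that $\log[X(1-X)Y(1-Y)]$ has moments of all orders. We show that the gluing is almost surely a conformal welding if $E\log X\cdot E\log(1-Y)=E\log(1-X)\cdot E\log Y$, and almost surely is not one otherwise. In the first case the resulting Jordan curve is conformally removable, and so unique up to Möbius maps, although neither conformal map is Hölder continuous unless $X=Y$ almost surely. As an application, the curves determined by the successive states of the classical Polya urn process on the binary tree are shown to converge almost surely to a Jordan curve.

## 1. INTRODUCTION

Place an urn with one 0-ball and one 1-ball at every node of the binary tree, and send walkers down the tree one after another. At each node a walker draws a ball, puts it back with another of its kind, and moves to the child named by the ball. Read as a binary expansion, the $n$th path is a number $Z_n$. Mauldin and Williams (1990) proved that the empirical distribution functions of the $Z_n$ converge to a random homeomorphism $h$ of $[0,1]$. Its law is the measure $P$ of Dubins and Freedman (1967), studied further by Graf *et al.* (1986). With $0$ and $1$ identified, $h$ is a homeomorphism of the circle. We ask whether it comes from a curve in the plane.

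Call $h$ a *welding* if there are a Jordan curve $\Gamma$ and conformal maps $F$ and $F^*$, from the inside and outside of the unit circle onto the inside and outside of $\Gamma$, such that

$$\text{(W)}\qquad F(e^{2\pi ix})=F^*(e^{2\pi ih(x)}),\qquad 0\le x\le1 .$$

The curve is *removable* if every homeomorphism of the sphere which is conformal off $\Gamma$ is a Möbius map. Any two solutions of (W) differ by such a homeomorphism, so a removable curve is determined by $h$ up to a Möbius map.

We treat the general Dubins–Freedman measure $P_\mu$, in which the domain and range are split repeatedly in proportions $(X,Y)$ drawn from $\mu$. We assume that $\mu$ is carried by the open square and that $\log[X(1-X)Y(1-Y)]$ has moments of all orders. Put

$$\alpha_0=-E\log X,\quad \alpha_1=-E\log(1-X),\quad \beta_0=-E\log Y,\quad\beta_1=-E\log(1-Y).$$

Our first theorem says that the answer is decided by the equation

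$$\text{(B)}\qquad \alpha_0\beta_1=\alpha_1\beta_0 .$$

If (B) holds, $h$ is almost surely the welding of a removable curve. If it fails, $h$ is almost surely not a welding. Thus $P$, for which $X=1/2$ and $Y$ is uniform, defines a random Jordan curve, as does the uniform base measure on the square. Urns which all start with $a$ balls of one label and $b$ of the other give a curve exactly when $a=b$. Our second theorem extends the positive half to laws which vary from node to node, under uniform versions of the two hypotheses. It covers symmetric Polya trees whose parameters depend on the depth and are bounded below.

The classical theorem of Pfluger (1960) welds quasisymmetric homeomorphisms, which a $P$-random $h$ is not. Oikawa (1961) found that unequal power laws on the two sides of a point prevent welding, and our negative result is a random form of this obstruction. The closest earlier work is that of Astala *et al.* (2011), who welded the distribution function of subcritical Gaussian multiplicative chaos. See also Tecu (2012), Sheffield (2016) and Kupiainen *et al.* (2023). Astala *et al.* obtain existence from Lehto's divergence condition, and uniqueness from Hölder continuity and a theorem of Jones and Smirnov (2000). We prove that Hölder continuity fails for our curves. It also fails for $\mathrm{SLE}_4$, whose removability Kavvadias *et al.* (2022) established from the geometry of the curve. We know of no earlier treatment of welding for $P_\mu$.

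The difficulty lies at the points of subdivision. There the logarithm of the ratio of the masses on the two sides is a random walk, so near such a point the first $n$ scales supply a total weight of only about $\log n$ in our estimates. The main tool is a condition on $h$ under which divergence of this weight, at any rate, gives removability as well as existence. The use of logarithmic energy to pass from one disc to the other follows Bishop (2007) and Lin and Rohde (2018). The reduction of removability to estimates along lines follows Jones and Smirnov.

## 2. RESULTS

For each finite binary word $\sigma$, let $(X_\sigma,Y_\sigma)$ be a random point of $(0,1)^2$, these points being independent. Put $\xi_\sigma=-\log[X_\sigma(1-X_\sigma)Y_\sigma(1-Y_\sigma)]$. We always assume

$$\text{(M)}\qquad \sup_\sigma E\,\xi_\sigma^p<\infty\quad\text{for every }p\ge1.$$

Start with $I_\varnothing=J_\varnothing=[0,1]$. Cut $I_\sigma$ at a point $d_\sigma$ into closed left and right parts $I_{\sigma0},I_{\sigma1}$, with $|I_{\sigma0}|=X_\sigma|I_\sigma|$. Cut $J_\sigma$ in the same way using $Y_\sigma$.

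With $c=\exp(-\sup E\xi_\sigma)$, Jensen's inequality gives $E[X_\sigma(1-X_\sigma)]\ge c$. Hence $E\sum_{|\sigma|=n}|I_\sigma|^2\le(1-2c)^n$, and $-\log X_\sigma$ and $-\log(1-X_\sigma)$ have means at least $c$. The same holds for $Y$ and $J$. So both meshes tend to zero almost surely, and there is a unique increasing homeomorphism $h$ with $h(I_\sigma)=J_\sigma$. Extend it by $h(x+1)=h(x)+1$. If every pair has law $\mu$, then $h$ has law $P_\mu$.

**Theorem 1.** *Let $h$ have law $P_\mu$, and assume* (M).

(a) *If* (B) *holds, then almost surely $h$ is a welding, and its curve is removable and has area zero.*

(b) *If* (B) *fails, then almost surely $h$ does not agree with a welding on any interval.*

(c) *If* (B) *holds and $\mu$ is not carried by the diagonal, then almost surely, for every word $\sigma$, $F$ satisfies no Hölder condition at $e^{2\pi id_\sigma}$ and $F^*$ satisfies none at $e^{2\pi ih(d_\sigma)}$.*

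We prove (a) in greater generality. The intervals abutting $d_\sigma$ are measured by

$$a_k=\log\frac{|I_\sigma|}{|I_{\sigma01^k}|},\quad a'_k=\log\frac{|I_\sigma|}{|I_{\sigma10^k}|},\quad b_k=\log\frac{|J_\sigma|}{|J_{\sigma01^k}|},\quad b'_k=\log\frac{|J_\sigma|}{|J_{\sigma10^k}|}.$$

Each is a sum of $k+1$ independent terms. To include the point $0$ of $\mathbb R/\mathbb Z$, allow the extra symbol $\sigma=*$. Set $d_*=0$, $I_*=J_*=[0,1]$ and $\xi_*=\xi_\varnothing$, and read $*01^k$ as $1^{k+1}$ and $*10^k$ as $0^{k+1}$. The points $d_\sigma$ are called *vertices*.

**Theorem 2.** *Assume* (M). *Suppose there are $\kappa>0$ and $C_0$ such that, for every $\sigma$, including $*$, and every $k\ge0$,*

$$\text{(B}'\text{)}\qquad |Ea_k-Ea'_{\lfloor\kappa k\rfloor}|+|Eb_k-Eb'_{\lfloor\kappa k\rfloor}|\le C_0\sqrt{k+1}.$$

*Then almost surely $h$ is a welding, and its curve is removable and has area zero.*

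Taking $\kappa=\alpha_1/\alpha_0$ gives Theorem 1(a).

The first part of the proof concerns an arbitrary increasing homeomorphism $h$ of $[0,1]$, extended as above. Call a solution of (W) *normalized* if $F^*(w)=w+O(1/w)$ at infinity. This can be arranged by a Möbius map, and it forces $\Gamma\subset\{|w|\le2\}$. Write $f(z)=F(e^{2\pi iz})$ on the closed upper half plane and $g(z)=F^*(e^{2\pi iz})$ on the closed lower half plane. These maps are injective on vertical half strips over open intervals of length one, and $f=g\circ h$ on $\mathbb R$.

For a probability measure $\nu$ on an interval $I$, put

$$\mathcal E(\nu,I)=\iint\log\frac{|I|}{|s-t|}\,d\nu(s)\,d\nu(t)\ge 0.$$

We need a version of the classical capacity estimates for conformal maps; compare Balogh and Bonk (1999).

**Lemma 3.** *Suppose $\mathcal E(\nu,I)\le G$. Let $u$ be univalent in the open square erected on the concentric triple of $I$, and let $z\in I+i|I|$. For every $p$ in a set of $\nu$-measure at least $3/4$, there is $q\in I$ such that*

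$$|u-u(z)|\le C(G)\,|I|\,|u'(z)|$$

*on $I+i|I|$ and on the segment $(p,\,q+i|I|]$.*

*Proof.* We may take $I=[0,1]$, $u(z)=0$ and $|u'(z)|=1$. The bound on $I+i$ follows from Koebe's distortion theorem. Set

$$\rho=\frac{|u'|}{(e+|u|)\log(e+|u|)} .$$

By univalence and change of variables, $\iint\rho^2\le2\pi$.

Choose $p$ according to $\nu$ and, independently, $q$ uniformly in $I$. Let $\omega(\cdot,y)$ be the density of $(1-y)p+yq$. If $\Delta$ is the distance between two independent points of law $\nu$, then

$$\int\omega(x,y)^2dx=y^{-2}E\big(y-(1-y)\Delta\big)^+\le y^{-1}\Pr(y\ge\Delta/2).$$

Integrating over $0<y<1$ gives $\iint\omega^2\le G+\log2$. The mean $\rho$-length of the segment from $p$ to $q+i$ is at most $\sqrt2\iint\rho\,\omega$, and so is bounded in terms of $G$. Apply Markov's inequality in $p$, and note that the $\rho$-length bounds the variation of $\log\log(e+|u|)$ along the segment. □

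Call $(I,\nu)$ a *$G$-gate* for $h$ if $|I|$ and $|h(I)|$ are less than $1/10$, and $\mathcal E(\nu,I)$ and $\mathcal E(h_*\nu,h(I))$ are at most $G$. A *$G$-collar* $v$ consists of two $G$-gates $(L,\nu_L)$ and $(R,\nu_R)$, where $L$ ends and $R$ begins at a point $d$, together with an open interval $O_v\ni d$, the *core*. The closure of $O_v$ lies in the interior of $L\cup R$, and neither measure charges $O_v$. The *stems* of $v$ are the vertical segments

$$\begin{aligned}S^+&=\{d+iy:\ e^{-1}\min(|L|,|R|)\le y\le\max(|L|,|R|)\},\\ S^-&=\{h(d)-iy:\ e^{-1}\min(|hL|,|hR|)\le y\le\max(|hL|,|hR|)\}.\end{aligned}$$

Put

$$K_v=2+\Big|\log\frac{|L|}{|R|}\Big|+\Big|\log\frac{|hL|}{|hR|}\Big|,\qquad A_v=\int_{S^+}|f'|^2y\,dy+\int_{S^-}|g'|^2y\,dy .$$

Thus $K_v$ is the integral of $dy/y$ over the two stems.

**Lemma 4.** *For a normalized solution of* (W) *and a $G$-collar $v$,*

$$(\operatorname{diam}f(O_v))^2\le C(G)K_vA_v .$$

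*Proof.* Apply Lemma 3 to $f$ above $L$, and its mirror image to $g$ below $h(L)$. Two sets of measure $3/4$ meet, so some $p\in L\setminus O_v$ serves for $f$ while $h(p)$ serves for $g$. Choose $p'\in R\setminus O_v$ likewise.

Join $p$ to $d+i|L|$ and $p'$ to $d+i|R|$ by the paths of Lemma 3, and join these two points along $S^+$. By Koebe's theorem, $|L||f'(d+i|L|)|$ and $|R||f'(d+i|R|)|$ are at most $C\int_{S^+}|f'|\,dy$. So the image of the whole path has diameter at most $C(G)\int_{S^+}|f'|\,dy$. Join $h(p)$ to $h(p')$ in the lower half plane in the same way. The two images form a closed curve $\gamma$, and by the Cauchy–Schwarz inequality $(\operatorname{diam}\gamma)^2\le C(G)K_vA_v$.

Consider the map equal to $f(x+iy)$ for $y\ge0$ and to $g(h(x)+iy)$ for $y\le0$. It embeds the strip $|x-d|<1/2$ in the plane. The preimage of $\gamma$ winds once around each $x\in O_v$, so $\gamma$ has winding number $\pm1$ about $f(x)$. Therefore $f(O_v)$ lies in the convex hull of $\gamma$. □

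We also record that collars survive interpolation.

(I) *Let $H$ interpolate $h$ linearly on a finite partition containing the endpoints of $L$, $R$ and $O_v$. Then these intervals carry a $(G+3)$-collar for $H$.*

Indeed, spread the mass of each cell uniformly over that cell. The image measure under $H$ is then spread uniformly over the image cells. If the union of two cells has diameter $D$, then one of them, or the gap between them, has length at least $D/3$. So the average of $\log(1/|s-t|)$ over their product is at most $1+\log(6/D)$, while its minimum there is $\log(1/D)$. Each energy therefore rises by less than $3$.

**Theorem 5.** *Let $G$ be fixed, and let $\mathcal V$ be a countable family of $G$-collars for $h$, taken modulo $1$, with the following properties.*

(S) *There is $N$ such that, for every $y>0$, a horizontal segment of length $y$ at height $\pm y$ meets the stems of at most $N$ collars.*

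(D) *For every $x$, $\ \sum_{v:\,x\in O_v}1/K_v=\infty$.*

*Then $h$ is a welding, and its curve is removable and has area zero.*

*Suppose also that piecewise linear homeomorphisms $H_n$ converge uniformly to $h$, and that for some $G'$ the intervals of each $v\in\mathcal V$ carry a $G'$-collar for all but finitely many $H_n$. Then the normalized solutions for $H_n$ converge uniformly to the normalized solution for $h$.*

*Proof.* If $z$ has height $y$, then $|f'(z)|^2y$ is at most $4/(\pi y)$ times the integral of $|f'|^2$ over the disc $B(z,y/2)$. A point at height $\eta$ lies in such a disc only when $2\eta/3<y<2\eta$. By (S), for each $y$ this happens for at most $N$ stems. The same holds for $g$, and so

$$\sum_vA_v\le CN\int_0^1\!\!\int_0^1\big(|f'(x+iy)|^2+|g'(x-iy)|^2\big)\,dx\,dy<\infty. \tag{1}$$

The double integral is an area, uniformly bounded for normalized solutions. By Fatou's lemma, (1) also holds when $f,g$ are locally uniform limits of normalized solutions belonging to other homeomorphisms.

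*Existence.* By (I), a sequence $H_n$ as in the statement exists. Take any such sequence. Each $H_n$ is quasisymmetric, so it has a normalized solution $F_n,F_n^*$. Pass to a subsequence converging locally uniformly to $F,F^*$, and compute $A_v$ for these limits.

Given $x$ and $\varepsilon>0$, (D) and (1) provide $v$ with $x\in O_v$ and $K_vA_v<\varepsilon$. The corresponding quantities for $H_n$ converge to $K_v$ and $A_v$. By Lemma 4,

$$\limsup_n(\operatorname{diam}f_n(O_v))^2\le C(G')\varepsilon .$$

Thus the $f_n$ are equicontinuous on $\mathbb R/\mathbb Z$, and along a further subsequence they converge uniformly there. So do the $g_n=f_n\circ H_n^{-1}$. By the maximum principle the convergence is uniform on the closed domains, and the limits satisfy (W).

The normalization prevents $F^*$, and hence $F$, from being constant on the circle. By Hurwitz's theorem both maps are univalent, with disjoint images $\Omega$ and $\Omega^*$. By (W) these domains have a common boundary $\Gamma$.

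Suppose $F$ takes the same value $w$ at two points of the circle. The image of the chord between them is a Jordan curve $\gamma\subset\Omega\cup\{w\}$, and the two parts of the disc are mapped to opposite sides of $\gamma$. Take the part mapped to the side not containing $\Omega^*$. Its circular arc is mapped into the closure of that side and into $\partial\Omega^*$, hence into $\gamma\cap\Gamma=\{w\}$. This would make $F$ constant. So $\Gamma$ is a Jordan curve, and $h$ is a welding.

*Removability.* Let $\Phi$ be a homeomorphism of the sphere which is conformal off $\Gamma$. After a Möbius map, $\Phi F,\Phi F^*$ is another normalized solution. Put $\Gamma_v=f(\overline{O_v})$ and $D_v=\operatorname{diam}\Gamma_v+\operatorname{diam}\Phi(\Gamma_v)$. By Lemma 4 and (1), $\sum D_v^2/K_v<\infty$. We claim that

$$\text{there are finite covers of }\mathbb R/\mathbb Z\text{ by cores with }\sum D_v^2\text{ arbitrarily small.}\tag{2}$$

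Lift the cores to $\mathbb R$. At most two lifts of each meet $[0,1]$. Given $M>0$, (D) and compactness yield finitely many lifts with $\sum K_v^{-1}1_{O_v}\ge M$ on $[0,1]$. Let $Q(x)$ be the least value of $\sum D_v^2$ over covers of $[0,x]$ by these lifts. Put $Q=0$ to the left of $0$ and $Q=Q(1)$ to the right of $1$. Then $Q$ is nondecreasing and right continuous. Adding $O_v$ to a cover which reaches its left endpoint shows that $dQ(O_v)\le D_v^2$. Hence

$$MQ(1)\le\int\sum K_v^{-1}1_{O_v}\,dQ\le2\sum_{v\in\mathcal V}D_v^2/K_v .$$

This proves (2). In particular, $\Gamma$ has area zero.

Set $\Phi'=0$ on $\Gamma$. Since $\Phi$ is injective, $\Phi'$ is locally square integrable. Take a cover as in (2), and let $U$ be the union of the convex hulls of its arcs $\Gamma_v$. Travel along a horizontal segment $\ell=[s,t]+iy$. On meeting an arc not yet used, jump to its last point on $\ell$. Between jumps we stay off $\Gamma$. Therefore, for almost every $y$,

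$$\Big|\Phi(t+iy)-\Phi(s+iy)-\int_\ell\Phi'\,dx\Big|\le\sum_{\Gamma_v\cap\ell\ne\varnothing}D_v+\int_{\ell\cap U}|\Phi'|\,dx .$$

The integral of the right side in $y$ is at most $\sum D_v^2+\iint_U|\Phi'|$. This is arbitrarily small, because $U$ lies in a fixed disc and has area at most $\pi\sum D_v^2$. So the left side vanishes for almost every $y$, and $\partial_x\Phi=\Phi'$ in the sense of distributions. Vertical segments give $\partial_y\Phi=i\Phi'$. By Weyl's lemma $\Phi$ is holomorphic, and so it is a Möbius map.

The normalized solution is therefore unique. All subsequential limits found above coincide, which proves the last assertion. □

We now construct collars for the random $h$ of Theorem 2. Exchanging left and right preserves (B′), with $1/\kappa$ in place of $\kappa$ and a different $C_0$. So we may assume $\kappa\ge1$.

Let $\nu_\tau$ be the measure on $I_\tau$ which gives each $I_{\tau\tau'}$ mass $2^{-|\tau'|}$. For $m\ge1$ put $k_m=m^2-1$ and $l_m=\lfloor\kappa k_m\rfloor$. Both sequences are strictly increasing. With $\tau=\sigma01^{k_m}$ and $\tilde\tau=\sigma10^{l_m}$, attach to the pair $(\sigma,m)$ the objects

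$$L=I_\tau,\quad \nu_L=\nu_{\tau0},\quad R=I_{\tilde\tau},\quad \nu_R=\nu_{\tilde\tau1},\quad O=\operatorname{int}(I_{\tau1}\cup I_{\tilde\tau0}).$$

Call $(\sigma,m)$ *admissible* if

(i) $\xi_\sigma\le Gm$, and each of $a_{k_m},b_{k_m},a'_{l_m},b'_{l_m}$ is within $Gm$ of its mean; and

(ii) the four energies in the definition of a collar are at most $G$.

Let $V_\sigma(M)$ be the sum of $1/m$ over the admissible pairs $(\sigma,m)$ with $m\le M$.

**Lemma 6.** *For every $\lambda>0$ there is $G$ such that, for all $\sigma$ and all integers $M\ge1$,*

$$Ee^{-\lambda V_\sigma(M)}\le(M+1)^{2-\lambda}.$$

*Proof.* Let $S_1$ and $S_2$ be the sums of $1/m$ over those $m\le M$ for which (i), respectively (ii), fails.

We begin with (ii). Let $W(\tau)$ be the dyadic interval with address $\tau$, and let $\chi$ be the homeomorphism taking each $W(\tau)$ to $I_\tau$. Then $\nu_{\tau0}$ is the image under $\chi$ of the uniform law on $W(\tau0)$. Between two points $s,t\in W(\tau0)$ at distance $\delta|W(\tau)|$ lies an interval $W(\tau\tau')$ with $|\tau'|\le2+\log_2(1/\delta)$. Hence

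$$E\log\frac{|I_\tau|}{|\chi(s)-\chi(t)|}\le\big(2+\log_2(1/\delta)\big)\sup_\sigma E\xi_\sigma .$$

Integrating in $s,t$, and treating the other energies alike, we find that

$$\text{the four energies have uniformly bounded means.}\tag{3}$$

So (ii) fails with probability at most $C/G$. This event depends only on the variables at $\tau$ and $\tilde\tau$ and in the subtrees rooted at $\tau0$ and $\tilde\tau1$. The events for different $m$ are therefore independent. Since $e^{2\lambda/m}-1\le e^{2\lambda}/m$, for large $G$ we have

$$Ee^{2\lambda S_2}\le\exp\big(CG^{-1}e^{2\lambda}(1+\log M)\big)\le2M .$$

For (i), let block $j\ge0$ consist of the words $\sigma01^k$ with $k_{2^j}\le k<k_{2^{j+1}}$ and the words $\sigma10^l$ with $l_{2^j}\le l<l_{2^{j+1}}$. Add $\sigma$ (or $\varnothing$, if $\sigma=*$) to block $0$. In each of the four sums, center the terms belonging to block $j$ and form their initial partial sums. Let $2^j\eta_j$ be the largest absolute value so obtained, increased by $\xi_\sigma$ when $j=0$.

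The $\eta_j$ are independent. Block $j$ has $O(4^j)$ words, so (M) and the inequalities of Doob and Marcinkiewicz–Zygmund give $E\eta_j^p\le C_p$, uniformly in $j$ and $\sigma$.

If (i) fails for some $m\in[2^j,2^{j+1})$, then $\sum_{i\le j}2^{i-j}\eta_i>G$. Hence $\eta_i>(G/4)2^{(j-i)/2}$ for some $i\le j$. Let $N_i$ be the number of integers $r\ge0$ with $\eta_i>(G/4)2^{r/2}$. The sum of $1/m$ over $[2^j,2^{j+1})$ is at most $1$, so

$$S_1\le\sum_{0\le i\le\log_2M}N_i,\qquad \Pr(N_i>r)\le C_p(4/G)^p\,2^{-rp/2}.$$

Choose $p$ with $2^{p/2}>2e^{2\lambda}$, and then $G$ so large that $Ee^{2\lambda N_i}\le2$. By independence, $Ee^{2\lambda S_1}\le2M$.

Finally, $V_\sigma(M)\ge\log(M+1)-S_1-S_2$. The Cauchy–Schwarz inequality gives $Ee^{-\lambda V_\sigma(M)}\le2M(M+1)^{-\lambda}$. □

*Proof of Theorem 2.* Put $M(n)=\max(1,\lfloor\sqrt{n/\kappa}\rfloor)$ for $n\ge1$. Then $k_m\le l_m<n$ whenever $m\le M(n)$. Choose $\lambda$ so large that

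$$\sum_{n\ge1}(M(n)+1)^{1-\lambda/2}\le\tfrac12, \tag{4}$$

and take $G$ from Lemma 6. The meshes tend to zero, so all but finitely many admissible pairs give $G$-collars. Let $\mathcal V$ consist of these collars. By (i) and (B′), $K_{(\sigma,m)}\le Cm$.

We verify (S) for the upper stems; the lower ones are treated identically. Put $\bar a_m=Ea_{k_m}$. Then $\bar a_m\ge cm^2$, and $\bar a_{m'}-\bar a_m\ge c(m'^2-m^2)$ for $m'>m$. If the stem of $(\sigma,m)$ contains a point at height $y$, then

$$\big|\log(|I_\sigma|/y)-\bar a_m\big|\le G_1m,\qquad G_1=G+C_0+1 . \tag{5}$$

If (5) holds for both $m$ and $m'$, then $|m-m'|\le G_1/c$. So each vertex has a bounded number of stems at height $y$.

Next let $r_\sigma=\min(|I_{\sigma0}|,|I_{\sigma1}|)$. By (i) and (5),

$$y\le r_\sigma\exp\big((G+G_1)m-cm^2\big)\le C_1r_\sigma .$$

Of two distinct vertices, one is a $d_\sigma$, with $\sigma$ a word, such that the other is not interior to $I_\sigma$. Their distance is then at least $r_\sigma$. Thus vertices having stems at height $y$ are at least $y/C_1$ apart, and (S) follows.

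It remains to prove (D). Letting $M\to\infty$ in Lemma 6 shows that $V_\sigma(\infty)=\infty$ almost surely. This gives (D) at every vertex.

The address of any other point $x$ consists of infinitely many maximal runs of equal digits, with lengths $n_0,n_1,n_2,\dots$. For $i\ge1$, let $\sigma_i$ be its prefix of length $n_0+\dots+n_{i-1}-1$. The address then begins with $\sigma_i01^{n_i}$ or $\sigma_i10^{n_i}$. Call this word $\tau_i$. The point $x$ is interior to $I_{\tau_i}$, so it lies in the core of $(\sigma_i,m)$ for all $m\le M(n_i)$. It therefore suffices to show that almost surely

$$\sum_iV_i=\infty\quad\text{for every such address, where }V_i=V_{\sigma_i}(M(n_i)).$$

The variable $V_i$ depends only on the subtree rooted at $\sigma_i$ with the subtree rooted at $\tau_i$ removed. The word $\sigma_{i+2}$ belongs to the removed subtree. So, for a fixed address, the $V_i$ with odd $i$ are independent, as are those with even $i$. Fix the first digit and $n_0$. By the Cauchy–Schwarz inequality, Lemma 6 and (4),

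$$E\sum_{n_1,\dots,n_r}\exp\Big(-\frac\lambda2\sum_{i\le r}V_i\Big)\le\sum_{n_1,\dots,n_r}\ \prod_{i\le r}\big(Ee^{-\lambda V_i}\big)^{1/2}\le2^{-r}.$$

The sum inside the first expectation thus tends to zero almost surely, and $\sum V_i=\infty$ simultaneously for all $n_1,n_2,\dots$. There are only countably many choices of the first run. So (D) holds, and Theorem 5 completes the proof. □

For the rest of Theorem 1, let every pair have law $\mu$. Fix a word $\sigma$ and put $d=d_\sigma$. Let $\varphi$ and $\psi$ be the increasing functions obtained by linear interpolation from $\varphi(a_k)=b_k$ and $\psi(a'_k)=b'_k$. Put

$$T=\psi^{-1}\circ\varphi,\qquad\theta=\frac{\alpha_0\beta_1}{\alpha_1\beta_0}.$$

The map $T$ records the change of logarithmic scale when we cross into the lower half plane on the left of $d$ and return on the right. Constants may now depend on $\sigma$ and on the sample point.

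**Lemma 7.** *Almost surely, the following hold for every $\sigma$ and all large $t$.*

(a) *If $\Theta$ is $\varphi$, $\psi$ or $T$, and $\vartheta$ is respectively $\beta_1/\alpha_1$, $\beta_0/\alpha_0$ or $\theta$, then*

$$\Theta(s)-\Theta(t)=\vartheta(s-t)+O\big((s-t)^{2/3}+t^{1/5}\big),\qquad s\ge t. \tag{6}$$

(b) *Suppose $f,g$ come from a welding which agrees with $h$ near $d$. Put*

$$\Lambda(t)=-\log\big|f(d+i|I_\sigma|e^{-t})-f(d)\big|,\qquad\Lambda^*(t)=-\log\big|g(h(d)-i|J_\sigma|e^{-t})-f(d)\big| .$$

*Then $|\Lambda'|\le4$, and there is a square integrable function $w\ge0$ such that*

$$|\Lambda(Tt)-\Lambda(t)|+|\Lambda^*(\varphi(t))-\Lambda(t)|\le Ct^{1/5}, \tag{7}$$

$$|\log\Lambda(Tt)-\log\Lambda(t)|\le C\int_{\mathcal N(t)}w . \tag{8}$$

*Here $\mathcal N(t)$ is the set of points within $t^{1/4}$ of $t$, $\varphi(t)$ or $Tt$.*

*Proof.* By (M), the probability that $|a_{k+j}-a_k-j\alpha_1|>j^{2/3}$ is $O(j^{-p})$ for every $p$. By the Borel–Cantelli lemma, for large $k$ this happens for no $j\ge k^{1/5}$. By monotonicity,

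$$a_{k+j}-a_k=j\alpha_1+O(j^{2/3}+k^{1/5})\quad\text{for all }j\ge0.$$

The other three walks satisfy the corresponding estimates. Interpolation gives (6) for $\varphi$, $\psi$ and their inverses, and composition gives it for $T$.

Call $k$ *good* if $(I_{\sigma01^k},\nu_{\sigma01^k0})$ satisfies the two energy bounds of a $G$-gate. These events are independent, and as in (3) they have probability at least $1/2$ for a suitable $G$. So almost surely $(k,k+2k^{1/5}]$ contains a good index for every large $k$. The same holds on the right of $d$.

For (b), translate so that $f(d)=0$. Both $\Lambda$ and $\Lambda^*$ tend to infinity. Put $\delta(t)=y|f'/f|(d+iy)$, where $y=|I_\sigma|e^{-t}$, and define $\delta^*$ from $g$ in the same way. Since $f$ omits $0$ in the open half plane, Koebe's one-quarter theorem gives $|\Lambda'|\le\delta\le4$. Also $\log f$ is univalent in the half strip over $|x-d|<1/2$. So on $B(d+iy,y/2)$, the function $|f'/f|$ varies by a bounded factor and $\log|f|$ by a bounded amount. It follows that, for large $t_0$,

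$$\int_{t_0}^\infty\frac{\delta^2}{\Lambda^2}\,dt\le C\iint_{|\zeta|<1/2}\frac{dA(\zeta)}{|\zeta|^2\log^2|\zeta|}<\infty .$$

The same statements hold for $g$. Set $w=\delta/\Lambda+\delta^*/\Lambda^*$ on $[t_0,\infty)$.

For a large good $k$, apply Lemma 3 to $\log f$ and $\log g$, choosing a common crossing point as in Lemma 4. Taking real parts gives

$$|\Lambda(a_k)-\Lambda^*(b_k)|\le C\big(\delta(a_k)+\delta^*(b_k)\big)\le8C .$$

The functions $\delta,\delta^*,\Lambda,\Lambda^*$ vary by bounded factors on unit intervals. Hence also

$$|\log\Lambda(a_k)-\log\Lambda^*(b_k)|\le C\Big(\int_{a_k}^{a_k+1}w+\int_{b_k}^{b_k+1}w\Big).$$

The same two bounds hold for $a'_l,b'_l$ when $l$ is good on the right.

Given $t$, there are good indices $k,l$ with $a_k$ within $O(t^{1/5})$ of $t$, both $b_k$ and $b'_l$ within $O(t^{1/5})$ of $\varphi(t)$, and $a'_l$ within $O(t^{1/5})$ of $Tt$. Pass successively through $t,a_k,b_k,\varphi(t),b'_l,a'_l,Tt$. The derivatives of $\Lambda$ and $\Lambda^*$ are bounded by $4$, and their logarithmic derivatives by $w$. This gives (7) and (8). □

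*Proof of Theorem 1*(b). The vertices are dense, so it suffices to rule out the situation of Lemma 7(b). Here $\theta\neq1$. Exchanging left and right if necessary, assume $\theta>1$. By (6), $Tt=\theta t(1+O(t^{-1/3}))$, and

$$Ts-Tt=\theta(s-t)\big(1+O(t^{-1/20})\big)\quad\text{if }s\ge t+t^{1/4}.$$

For $t\ge t_0$, with $t_0$ large, the last condition passes from $(t,s)$ to $(Tt,Ts)$. The iterates grow geometrically, so the relative errors are summable. Thus, uniformly in $n$ and in such $t,s$,

$$T^nt\asymp\theta^nt,\qquad T^ns-T^nt\asymp\theta^n(s-t). \tag{9}$$

Put $U_i=T^i[t_0,2t_0]$. Fix $n$, let $\pi_n$ be the uniform law on $U_n$, and let $\pi_i$ be its image on $U_i$ under $T^{i-n}$. By (9), an interval of length $O(\theta^{i/4})$ has $\pi_i$-measure $O(\theta^{-3i/4})$.

By (6), for each $s$ the set $\{t\in U_i:s\in\mathcal N(t)\}$ is covered by three such intervals. It is empty unless $s\asymp\theta^i$. Integrating (8) and using the Cauchy–Schwarz inequality, we obtain

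$$\Big|\int\log\Lambda\,d\pi_{i+1}-\int\log\Lambda\,d\pi_i\Big|\le C\theta^{-3i/4}\theta^{i/2}\|w\|_2 .$$

Summing over $i<n$ bounds $\int\log\Lambda\,d\pi_n$ independently of $n$. But $\min U_n\to\infty$ and $\Lambda(t)\to\infty$, a contradiction. □

*Proof of Theorem 1*(c). Now $\theta=1$. Put $\vartheta=\beta_0/\alpha_0=\beta_1/\alpha_1$, and condition on $(X_\sigma,Y_\sigma)$. The sequences $b_k-\vartheta a_k$ and $b'_k-\vartheta a'_k$ are independent random walks whose steps have mean zero and finite variance. If both were constant, we would have $Y=X^\vartheta$ and $1-Y=(1-X)^\vartheta$ almost surely. This forces $\vartheta=1$ and $X=Y$, which is excluded.

By Donsker's theorem and the strong law, $N^{-1/2}(\varphi-\psi)(Nt)$ converges in law on $[\varepsilon,1]$ to a nonzero multiple of Brownian motion. So the events

$$\{\varphi-\psi\ge\sqrt N\ \text{ on }[\varepsilon N,N]\}$$

have probabilities bounded away from zero for large $N$. With positive probability infinitely many occur. A finite permutation of the steps does not change $\varphi(t)$ or $\psi(t)$ for large $t$, so this probability is one by the Hewitt–Savage law.

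For such $N$, the identity $\psi(Tt)=\varphi(t)$ and (6) give $Tt-t\ge c'\sqrt N$ on $[\varepsilon N,N]$. The orbit of $\varepsilon N$ therefore passes $N$ within $O(\sqrt N)$ steps, and overshoots by $O(N^{2/3})$. By (7) and $|\Lambda'|\le4$,

$$\Lambda(N)\le\Lambda(\varepsilon N)+O(N^{7/10})\le4\varepsilon N+o(N).$$

Letting $\varepsilon\to0$ through the rationals gives $\liminf\Lambda(t)/t=0$. By (7), the same holds for $\Lambda^*$. A Hölder condition at the point in question would make the corresponding lower limit positive. □

## 3. APPLICATION

We return to the urns and show that the curve can be recovered from the draws. Let every urn at depth $j$ start with weight $c_j$ on each label, and let a draw add weight one to the label drawn. The classical process has $c_j=1$.

Take $X_\sigma=1/2$, and let $Y_\sigma$ have the beta law with both parameters $c_{|\sigma|}$. The numbers $Z_n$ have the law of a sequence which, given the resulting $h$, is independent with distribution function $h$. In particular, $h$ is the limit of their empirical distribution functions. This is due to Mauldin and Williams (1990) for $c_j=1$, and to Mauldin *et al.* (1992) in general.

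After $n$ walkers have passed, give each dyadic interval $W(\tau)$ with $|\tau|=n$ the product of the current urn proportions along $\tau$, spread uniformly. Let $H_n$ be the distribution function so obtained. It is a piecewise linear homeomorphism, so it has a normalized solution $F_n,F_n^*$ and a curve $\Gamma_n$.

**Theorem 8.** *Suppose $\inf_jc_j>0$. Then almost surely $h$ is the welding of a removable Jordan curve $\Gamma$, and $F_n,F_n^*$ converge uniformly to its normalized solution. In particular, $\Gamma_n\to\Gamma$ as parametrized curves.*

*Proof.* Put $s=\frac12\inf c_j$. For $|\sigma|=j$, the mean of $Y_\sigma^{-s}$ is the ratio of beta functions $B(c_j-s,c_j)/B(c_j,c_j)$. As a function of $c_j\ge2s$, this is continuous and tends to $2^s$ at infinity, so it is bounded. By symmetry the same is true of $1-Y_\sigma$, and (M) follows. Symmetry also makes the left side of (B′) vanish for $\kappa=1$. So Theorem 2 applies, and its proof supplies a family $\mathcal V$ satisfying (S) and (D).

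We check the remaining hypothesis of Theorem 5. Let $\mathcal F_n$ be generated by $Z_1,\dots,Z_n$, and put $\bar h_n=E[h\mid\mathcal F_n]$. This homeomorphism is the conditional distribution function of $Z_{n+1}$. Hence $H_n$ interpolates it at the multiples of $2^{-n}$. Since $h$ is a function of the draws, martingale convergence gives $\bar h_n\to h$ at every dyadic point. By monotonicity, $H_n\to h$ uniformly.

Because $X_\sigma=1/2$, the intervals and measures attached to the pairs $(\sigma,m)$ are not random. Let $(I,\nu)$ be one of them. By Jensen's inequality,

$$\iint\log\frac1{|\bar h_n(x)-\bar h_n(t)|}\,d\nu\,d\nu\le E\Big[\iint\log\frac1{|h(x)-h(t)|}\,d\nu\,d\nu\ \Big|\ \mathcal F_n\Big].$$

The variable being conditioned is integrable, by (3) and (M), so the right side converges to it almost surely. Also $|\bar h_n(I)|\to|h(I)|$. There are only countably many pairs. Thus, almost surely, each collar in $\mathcal V$ is a $(G+1)$-collar for $\bar h_n$ when $n$ is large. By (I), its intervals carry a $(G+4)$-collar for $H_n$ when $n$ is large. Theorem 5 now gives the convergence. □

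The symmetry cannot simply be dropped. If every urn starts with weights $a\ne b$, then $\alpha_0=\alpha_1=\log2$. But $\beta_0\ne\beta_1$, since their difference is a difference of values of the strictly increasing digamma function. By Theorem 1(b), the limiting distribution is then almost surely not a welding.

## REFERENCES

1. K. Astala, P. Jones, A. Kupiainen and E. Saksman, *Random conformal weldings*, Acta Math. **207** (2011), 203–254.
2. Z. Balogh and M. Bonk, *Lengths of radii under conformal maps of the unit disc*, Proc. Amer. Math. Soc. **127** (1999), 801–804.
3. C. J. Bishop, *Conformal welding and Koebe's theorem*, Ann. of Math. **166** (2007), 613–656.
4. L. E. Dubins and D. A. Freedman, *Random distribution functions*, Proc. Fifth Berkeley Symp. Math. Statist. Probab., Univ. of California Press, 1967, pp. 183–214.
5. S. Graf, R. D. Mauldin and S. C. Williams, *Random homeomorphisms*, Adv. in Math. **60** (1986), 239–359.
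6. P. W. Jones and S. K. Smirnov, *Removability theorems for Sobolev functions and quasiconformal maps*, Ark. Mat. **38** (2000), 263–279.
7. K. Kavvadias, J. Miller and L. Schoug, *Conformal removability of* $\mathrm{SLE}_4$, arXiv:2209.10532 (2022).
8. A. Kupiainen, M. McAuley and E. Saksman, *Conformal welding of independent Gaussian multiplicative chaos measures*, arXiv:2305.18062 (2023).
9. P. Lin and S. Rohde, *Conformal welding of dendrites*, preprint (2018).
10. R. D. Mauldin, W. D. Sudderth and S. C. Williams, *Polya trees and random distributions*, Ann. Statist. **20** (1992), 1203–1221.
11. R. D. Mauldin and S. C. Williams, *Reinforced random walks and random distributions*, Proc. Amer. Math. Soc. **110** (1990), 251–258.
12. K. Oikawa, *Welding of polygons and the type of Riemann surfaces*, Kōdai Math. Sem. Rep. **13** (1961), 37–52.
13. A. Pfluger, *Ueber die Konstruktion Riemannscher Flächen durch Verheftung*, J. Indian Math. Soc. **24** (1960), 401–412.
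14. S. Sheffield, *Conformal weldings of random surfaces: SLE and the quantum gravity zipper*, Ann. Probab. **44** (2016), 3474–3545.
15. N. Tecu, *Random conformal weldings at criticality*, arXiv:1205.3189 (2012).
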